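# NONNEGATIVE APPROXIMATIONS OF TENSORS OF NOISY ℓ-OUT-OF-k FUNCTIONS: THE EXACT EXPONENT FOR RELATIVE ERROR

Claude

*Autonomous unpublished manuscript*

The probability table of a noisy ℓ-out-of-k function is a sum of at most $k+1$ real tensors of rank one, but such decompositions rely on cancellation. We ask how many terms are needed if they must be nonnegative and must reproduce every entry up to a constant factor $K>1$. Equivalently, we ask how many states a genuine hidden random variable needs if it is to replace the table and keep all posterior probabilities accurate. For fixed noise parameters $0<p,q<1$ with $p+q\neq1$, and for $\ell/k\to\lambda\in(0,1)$, we prove that the answer is $e^{(R+o(1))k}$. The exponent $R>0$ does not depend on $K$. It is determined by the unique solution of three moment equations. For $\lambda=1/2$ and $p=q=0.9$ we get $e^R\approx1.67$. The lower bound also holds for the exact nonnegative rank. For fixed $\ell$, in contrast, $O(k)$ terms suffice for a constant-factor approximation, while $\binom k\ell$ are needed without noise.

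*Keywords:* Bayesian networks, probabilistic inference, nonnegative tensor rank, mixtures of product distributions, relative error

*Classification:* 15A69, 68T37, 60F10

## 1. INTRODUCTION

A conditional probability table that is a sum of $r$ tensors of rank one can be replaced by one auxiliary variable with $r$ states, linked separately to each parent [9]. Vomlel [10] applied this idea to the observation that exactly ℓ of $k$ noisy binary inputs are active. He showed that the border rank of the table is at most $\min\{\ell+1,k-\ell+1\}$. His experiments showed large savings, but also some posterior probabilities that were far from the true ones. Exact real and complex decompositions of related tables, and approximations with tunable accuracy, were later given by Vomlel and Tichavský [11, 12].

These decompositions use terms that cancel, so the states of the auxiliary variable have no probabilities. In this paper we ask what it costs to have a genuine random variable in its place. The terms must then be nonnegative. To keep posteriors accurate under arbitrary further evidence, the error must be small relative to each entry [2].

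Without noise the answer is $\binom k\ell$, for a reason that involves only the support of the table. With noise the table is strictly positive and this reason disappears. We show that, for fixed noise $0<p,q<1$ with $p+q\ne1$ and for $\ell/k\to\lambda\in(0,1)$, the answer remains exponential, and we find the exponent. It is positive and strictly smaller than the noiseless one. It is the same whether the permitted worst-case error of a posterior probability is $0.01$ or $0.99$. The terms of our decomposition fix some parents to one, fix some to zero, and give the others a continuous range of biases.

The closest earlier results concern mixtures of product distributions. Montúfar [6] bounds the number of components by using supports, and Montúfar and Morton [7] by using strong modes. Our tables have full support and their adjacent entries differ by bounded factors, so these criteria do not apply directly. Austin [1] treats approximation in transportation distance. Yu and Tan [14] study relative error for two parties observing independent copies of a source, and find that it can cost more than Wyner's common information [13]. We know of no earlier determination of the exponent for noisy ℓ-out-of-k tables.

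Three ingredients come from earlier work. Fawzi and Parrilo [4] obtain lower bounds from the fact that each term of a nonnegative decomposition lies below the tensor. Our terms are truncations of Edmonds' greedy minorants of a submodular function [3], and mixtures of such minorants are used for sampling in [5]. Random selection of terms is a standard covering argument, as in [13, 14].

Section 2 contains the definitions and Section 3 describes the entries of the tensor. In Section 4 we introduce window tensors and the exponent $R$. The lower and upper bounds are proved in Sections 5 and 6. In Section 7 we compute $R$, and in Section 8 we apply the result to inference. Section 9 concludes the paper.

## 2. PRELIMINARIES

A tensor is a mapping $\boldsymbol B:\{0,1\}^k\to\mathbb R$, and inequalities between tensors are entrywise. We write $|x|=x_1+\dots+x_k$. A *term* is a nonzero tensor product of $k$ nonnegative vectors of length two. The nonnegative rank $rank_+(\boldsymbol B)$ is the least number of terms with sum $\boldsymbol B$.

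**Definition 2.1.** For a nonnegative tensor $\boldsymbol N$ and $K\ge1$ let
$$rank_K(\boldsymbol N)=\min\{rank_+(\boldsymbol B):\ \boldsymbol N\le \boldsymbol B\le K\boldsymbol N\}.$$

This number is nonincreasing in $K$ and does not change if $\boldsymbol N$ is multiplied by a positive constant.

**Example 2.2.** Let $\boldsymbol A(\ell,k)$ be the indicator of $|x|=\ell$. The support of a term is a subcube, and the only subcubes inside $\{|x|=\ell\}$ are points. Hence $rank_K(\boldsymbol A(\ell,k))=\binom k\ell$ for every $K$, cf. [6].

Logarithms are natural, $\theta_+=\max\{\theta,0\}$, and $h(t)=-t\log t-(1-t)\log(1-t)$. We put
$$\varphi(z)=\log(1+e^z),\qquad \sigma=\varphi',\qquad\text{so that}\quad \sigma'=\sigma(1-\sigma).$$
For a nonzero nonnegative tensor we define
$$G_{\boldsymbol B}(z)=\frac1k\log\sum_x B_x\,e^{z|x|}.$$

We use the local limit theorem in the following form, see [8]. If $P$ is the distribution of a sum of independent Bernoulli variables with mean $m$ and variance $s^2>0$, then for all integers $n$
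$$\Big|\,sP(n)-\frac{1}{\sqrt{2\pi}}\,e^{-(n-m)^2/(2s^2)}\Big|\le \frac Cs, \tag{1}$$
where $C$ is an absolute constant.

## 3. TENSORS OF NOISY ℓ-OUT-OF-k FUNCTIONS

**Definition 3.1** ([10])**.** Let each input $x_n$ be read independently. A one is read correctly with probability $p$ and a zero with probability $q$. The entry of $\boldsymbol N(\ell,k,p,q)$ at $x$ is the probability that exactly ℓ ones are read.

Throughout the paper we fix $0<p,q<1$ with $p+q\ne1$. (If $p+q=1$, the tensor is constant.) Unless stated otherwise, $k\to\infty$ and $\ell/k\to\lambda\in(0,1)$. Constants may depend on $p,q,\lambda$.

Put $a=p/(1-q)$ and $b=(1-p)/q$, so that $a\ne b$. Dividing $\boldsymbol N(\ell,k,p,q)$ by its entry at zero gives the tensor
$$T_x=\binom k\ell^{-1}\sum_{|S|=\ell}\ \prod_{n\in S}a^{x_n}\prod_{n\notin S}b^{x_n}. \tag{2}$$
It suffices to study $\boldsymbol T$. We write $T_x=\tau_{|x|}$, with $\tau_0=1$, and $\omega_j=\log(\tau_j/\tau_{j-1})$. From (2),
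$$\sum_{j}\binom kj\tau_j\,y^j=(1+ay)^\ell(1+by)^{k-\ell}. \tag{3}$$
Thus $\Lambda_k=G_{\boldsymbol T}$ converges, locally uniformly with all derivatives, to
$$\Lambda(z)=\lambda\,\varphi(z+\log a)+(1-\lambda)\,\varphi(z+\log b).$$
Let $\zeta:(0,1)\to\mathbb R$ be the inverse of $\Lambda'$, and let
$$w(t)=\log\frac t{1-t}-\zeta(t).$$

**Lemma 3.2.** The function $w$ extends to a continuous, strictly decreasing function on $[0,1]$ with values strictly between $\log a$ and $\log b$. We have $e^{w(0)}=\lambda a+(1-\lambda)b$ and
$$\Lambda(\zeta(t))-t\zeta(t)-\int_0^t w=h(t),\qquad \int_0^1w=\lambda\log a+(1-\lambda)\log b. \tag{4}$$

*Proof.* Put $y=e^{\zeta(t)}$, $A=\lambda a+(1-\lambda)b$ and $\bar A=(1-\lambda)a+\lambda b$. Then
$$t=\frac{y(A+aby)}{(1+ay)(1+by)},\qquad e^{w(t)}=\frac{A+aby}{1+\bar Ay}. \tag{5}$$
Since $A\bar A-ab=\lambda(1-\lambda)(a-b)^2>0$, the function $e^w$ decreases strictly from $A$ to $ab/\bar A$. These are weighted arithmetic and harmonic means of $a$ and $b$. Both sides of the first identity in (4) vanish as $t\to0$ and have derivative $\log((1-t)/t)$. Letting $t\to1$ gives the second identity. □

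**Lemma 3.3.** We have $\omega_1\ge\dots\ge\omega_k$, and the step functions $s\mapsto\omega_{\lceil sk\rceil}$ converge to $w$ in $L^1[0,1]$.

*Proof.* The polynomial (3) has only real roots, so Newton's inequalities give the monotonicity. By (2), every $e^{\omega_j}$ lies between $a$ and $b$. It therefore suffices to prove pointwise convergence on $(0,1)$.

Let $j=\lceil sk\rceil$ and choose $z$ with $\Lambda_k'(z)=j/k$. Then $z\to\zeta(s)$. By (3), the distribution $P(n)\propto\binom kn\tau_ne^{zn}$ is that of a sum of independent Bernoulli variables. Its mean is $j$ and its variance is of order $k$. By (1),
$$\frac{k-j+1}{j}\,e^{\omega_j+z}=\frac{P(j)}{P(j-1)}\to1.$$
Hence $\omega_j\to w(s)$. □

## 4. WINDOW TENSORS

**Definition 4.1.** For $0\le i\le j\le k$ the *window tensor* is the term
$$\boldsymbol W(i,j)=\tau_i\cdot(0,1)^{\otimes i}\otimes(1,e^{\omega_{i+1}})\otimes\dots\otimes(1,e^{\omega_j})\otimes(1,0)^{\otimes(k-j)}.$$

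**Lemma 4.2.** The tensor $\boldsymbol W(i,j)$, and every tensor obtained from it by permuting the $k$ coordinates, is at most $\boldsymbol T$.

*Proof.* A nonzero entry of $\boldsymbol W(i,j)$ equals $\exp(\sum_n\omega_nx_n)$. By Lemma 3.3 this is at most $\exp(\omega_1+\dots+\omega_{|x|})=T_x$. Permutations leave $\boldsymbol T$ unchanged. □

For a *window* $[u,v]$, where $0\le u\le v\le1$, we define the *deficit*
$$D_{u,v}(z)=\Lambda(z)-\int_0^u(w(s)+z)\,ds-\int_u^v\varphi(w(s)+z)\,ds. \tag{6}$$
The function $\Lambda_k-G_{\boldsymbol W(i,j)}$ is given by the same formula with $u=i/k$ and $v=j/k$, and with $\Lambda_k$ and the step function in place of $\Lambda$ and $w$. By Lemma 3.3,
$$\Lambda_k-G_{\boldsymbol W(i,j)}-D_{i/k,\,j/k}\to0 \tag{7}$$
together with two derivatives, uniformly in $i,j$ and locally uniformly in $z$.

Primes on $D$ denote derivatives in $z$. With $\beta(s)=\sigma(w(s)+z)$ we have
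$$D'_{u,v}(z)=\Lambda'(z)-u-\int_u^v\beta,\qquad D''_{u,v}(z)=\Lambda''(z)-\int_u^v\beta(1-\beta). \tag{8}$$
Moreover,
$$\partial_uD=-\log\beta(u)>0,\qquad\partial_vD=\log(1-\beta(v))<0,\qquad \partial_uD'<0,\qquad\partial_vD'<0. \tag{9}$$

**Definition 4.3.** A *peak* is a triple $(u,v,z)$ with $D'_{u,v}(z)=0$ and $D''_{u,v}(z)\le0$. Its *height* is $D_{u,v}(z)$. The exponent $R=R(\lambda,p,q)$ is the supremum of the heights of all peaks.

Every peak has $u<v$, because $\Lambda''>0$.

**Lemma 4.4.** Fix $z$ and put $t=\Lambda'(z)$. The windows with $D'_{u,v}(z)=0$ form a continuous nested family. It starts at $[t,t]$, widens strictly on both sides, and ends at a window with $u=0$ or $v=1$. Along the family both $D''_{u,v}(z)$ and
$$D_{u,v}(z)=h(t)+\int_u^t\log\beta+\int_t^v\log(1-\beta) \tag{10}$$
decrease strictly.

*Proof.* By (8), the equation $D'_{u,v}(z)=0$ forces $u\le t\le v$. It then reads $\int_u^t(1-\beta)=\int_t^v\beta$, and the common value of these integrals parametrizes the family. By (4) we have $D_{t,t}(z)=h(t)$, so (10) follows from (9). Monotonicity follows from (8) and (10). □

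**Lemma 4.5.** We have $R>0$, and $R$ is the height of a peak with $D''_{u,v}(z)=0$.

*Proof.* By (4) and (6),
$$\lim_{z\to-\infty}D_{0,v}(z)=0,\qquad\lim_{z\to+\infty}D_{u,1}(z)=0. \tag{11}$$
Also, $e^{-z}D_{0,1}(z)\to e^{w(0)}-\int_0^1e^w>0$ as $z\to-\infty$. Thus $D_{0,1}$ has a positive maximum, and $R>0$.

By (10), the height of a peak is at most $h(\Lambda'(z))$. So $R$ is finite, the peaks of height at least $R/2$ form a compact set, and the supremum is attained. If $D''_{u,v}(z)<0$ at a highest peak, then a slightly narrower window from Lemma 4.4 gives a higher peak, a contradiction. □

**Lemma 4.6.** Assume $D'_{u,v}(z_0)=0$ and $D_{u,v}(z_0)>R$. Then $D''_{u,v}(z_0)>0$, the point $z_0$ is the strict global minimum of $D_{u,v}$, and $0<u\le v<1$.

*Proof.* The triple $(u,v,z_0)$ is not a peak, so $D''_{u,v}(z_0)>0$. If there were other critical points, the nearest one on either side would be a peak of height greater than $R$. Hence $z_0$ is the strict global minimum. The minimum is positive, so (11) excludes $u=0$ and $v=1$. □

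## 5. LOWER BOUND

Fix a peak $(u,v,z_0)$ of height $R$ with $D''_{u,v}(z_0)=0$. Put $\theta_0=w(v)$ and $\theta_1=w(u)$, so that $\theta_0<\theta_1$. For real $\alpha,\mu$ consider the linear functional
$$Lg=g(z_0)+\alpha g'(z_0)-\mu g''(z_0).$$
For every choice of $\alpha,\mu$ we have $LD_{u,v}=R$. We will choose them so that, asymptotically, no term below $\boldsymbol T$ has a smaller value of $L$ on its deficit.

Let $\psi(\theta)$ be the value of $L$ on the function $z\mapsto\varphi(\theta+z)$, and define
$$\Psi(\theta)=\begin{cases}0&\text{if }\theta<\theta_0,\\ \psi(\theta)&\text{if }\theta_0\le\theta\le\theta_1,\\ \theta+z_0+\alpha&\text{if }\theta>\theta_1.\end{cases}$$

**Lemma 5.1.** There exist $\alpha\in\mathbb R$ and $\mu>0$ such that $\Psi$ is convex and $\psi\le\Psi$.

*Proof.* Writing $\sigma$ for $\sigma(\theta+z_0)$, we have
$$\psi(\theta)=\varphi(\theta+z_0)+\alpha\sigma-\mu\sigma(1-\sigma),$$
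$$\tilde\psi(\theta):=\psi(\theta)-(\theta+z_0+\alpha)=\varphi(-\theta-z_0)-\alpha(1-\sigma)-\mu\sigma(1-\sigma).$$
We require $\psi(\theta_0)=0$ and $\tilde\psi(\theta_1)=0$, which makes $\Psi$ continuous. With $\sigma_i=\sigma(\theta_i+z_0)$ these conditions read
$$\frac{\varphi(\theta_0+z_0)}{\sigma_0}=-\alpha+\mu(1-\sigma_0),\qquad \frac{\varphi(-\theta_1-z_0)}{1-\sigma_1}=\alpha+\mu\sigma_1.$$
Adding them shows that there is a unique solution and that $\mu>0$.

The function $\psi$ and its derivatives decay exponentially at $-\infty$. Therefore
$$0=\psi(\theta_0)=\int_{-\infty}^{\theta_0}(\theta_0-\xi)\,\psi''(\xi)\,d\xi,$$
and $\psi''$ has a zero to the left of $\theta_0$. The same argument for $\tilde\psi$ at $+\infty$ gives a zero to the right of $\theta_1$. Now
$$\psi''=\sigma(1-\sigma)\big[1+\alpha(1-2\sigma)-\mu(1-6\sigma+6\sigma^2)\big],$$
and the bracket is a strictly concave quadratic in $\sigma$. So $\psi''$ is positive between the two zeros and negative outside them. In particular, $\psi$ is convex on $[\theta_0,\theta_1]$.

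To the left of $\theta_0$, the function $\psi$ is first concave. It is negative there, since $\psi$ and $\psi'$ vanish at $-\infty$. It is then convex and ends at $\psi(\theta_0)=0$. Hence $\psi\le0$ on $(-\infty,\theta_0]$ and $\psi'(\theta_0)\ge0$. In the same way, $\tilde\psi\le0$ on $[\theta_1,\infty)$ and $\psi'(\theta_1)\le1$. Both assertions follow. □

We fix these $\alpha$ and $\mu$. The second derivative of $\Psi$ is a probability measure $\nu$ on $[\theta_0,\theta_1]$, and
$$\Psi(\theta)=\int(\theta-\xi)_+\,d\nu(\xi),\qquad -\int\xi\,d\nu(\xi)=z_0+\alpha. \tag{12}$$

**Lemma 5.2.** Uniformly over all terms $\boldsymbol F\le\boldsymbol T$,
$$L(\Lambda_k-G_{\boldsymbol F})\ge R-o(1).$$

*Proof.* Write $\boldsymbol F$ as $e^\gamma$ times a product of vectors of the forms $(0,1)$, $(1,0)$ and $(1,e^{\vartheta_n})$. Let $i$ be the number of vectors of the first form. Then
$$kG_{\boldsymbol F}(z)=\gamma+iz+\sum_n\varphi(\vartheta_n+z). \tag{13}$$
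For every real $\xi$ we have $\max_xF_xe^{-\xi|x|}\le\max_j\tau_je^{-\xi j}$. Taking logarithms gives
$$\gamma-i\xi+\sum_n(\vartheta_n-\xi)_+\le\sum_{j=1}^k(\omega_j-\xi)_+.$$
We integrate this against $\nu$ and use (12) and $\psi\le\Psi$. The result is
$$k\,LG_{\boldsymbol F}=\gamma+i(z_0+\alpha)+\sum_n\psi(\vartheta_n)\le\sum_{j=1}^k\Psi(\omega_j).$$
By Lemma 3.3, the right-hand side divided by $k$ converges to
$$\int_0^1\Psi(w)=\int_0^u(w+z_0+\alpha)+\int_u^v\psi(w)=L(\Lambda-D_{u,v})=L\Lambda-R.$$
Since $L\Lambda_k\to L\Lambda$, the lemma follows. □

**Theorem 5.3** (Lower bound)**.** Let $0<p,q<1$, $p+q\ne1$ and $\ell/k\to\lambda\in(0,1)$. There are constants $C,\delta_0>0$ such that, for $0<\delta\le\delta_0$ and $1\le K\le e^{\delta k}$,
$$\liminf_{k\to\infty}\frac1k\log rank_K(\boldsymbol N(\ell,k,p,q))\ge R-C\sqrt\delta.$$

*Proof.* Put $\eta=\delta^{1/4}$ and replace the derivatives in $L$ by central differences with step $\eta$. This gives
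$$L_\eta g=Mg(z_0)-\mu_-g(z_0-\eta)-\mu_+g(z_0+\eta),$$
where
$$\mu_\pm=\frac\mu{\eta^2}\mp\frac\alpha{2\eta},\qquad M=1+\mu_-+\mu_+.$$
Both $\mu_\pm$ are positive if $\delta_0$ is small. By (13), the third and fourth derivatives of $\Lambda_k-G_{\boldsymbol F}$ are bounded by an absolute constant. Taylor's formula and Lemma 5.2 then give, for all terms $\boldsymbol F\le\boldsymbol T$,
$$L_\eta(\Lambda_k-G_{\boldsymbol F})\ge E,\qquad\text{where } E=R-C_1\eta^2-o(1). \tag{14}$$

Suppose that $e^{-\delta k}\boldsymbol T\le\boldsymbol F_1+\dots+\boldsymbol F_r\le\boldsymbol T$, where the $\boldsymbol F_i$ are terms. Put $f_i=\exp(-k(\Lambda_k-G_{\boldsymbol F_i}))$. Then $e^{-\delta k}\le\sum_if_i(z)\le1$ for every $z$, and (14) says that
$$f_i(z_0)^M\le e^{-kE}\,f_i(z_0-\eta)^{\mu_-}f_i(z_0+\eta)^{\mu_+}.$$
Take $M$-th roots and sum over $i$. Hölder's inequality with weights $1/M$, $\mu_-/M$, $\mu_+/M$ gives
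$$e^{-\delta k}\le\sum_if_i(z_0)\le(re^{-kE})^{1/M}.$$
Hence $\frac1k\log r\ge E-M\delta$. Finally, $C_1\eta^2+M\delta=(C_1+2\mu)\sqrt\delta+\delta$. □

## 6. UPPER BOUND

We first show that a combination of many terms can be replaced by a short sum if its total weight is small.

**Lemma 6.1.** Let $0<\varepsilon\le1/2$. Let $\boldsymbol Q=\sum_ic_i\boldsymbol F_i$ be a finite combination of terms $\boldsymbol F_i\le\boldsymbol T$, with $c_i\ge0$ and total weight $\Gamma=\sum_ic_i$. If $(1-\varepsilon)\boldsymbol T\le\boldsymbol Q\le(1+\varepsilon)\boldsymbol T$, then
$$rank_K(\boldsymbol T)\le r:=\lceil6\Gamma(k+1)/\varepsilon^2\rceil\qquad\text{for }K=\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^2.$$

*Proof.* Draw $r$ terms independently with probabilities $c_i/\Gamma$, and let $\boldsymbol S$ be their sum. For each $x$, the ratio $S_x/T_x$ is a sum of independent variables in $[0,1]$. Its mean is $rQ_x/(\Gamma T_x)\ge r/(2\Gamma)$. By Chernoff's bound, its relative deviation from the mean exceeds $\varepsilon$ with probability at most $2e^{-\varepsilon^2r/(6\Gamma)}<2^{-k}$. Some outcome therefore satisfies $(1-\varepsilon)^2\boldsymbol T\le(\Gamma/r)\boldsymbol S\le(1+\varepsilon)^2\boldsymbol T$. □

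The defining sum (2) already gives a useful bound.

**Proposition 6.2.** Let $\kappa=\max\{a/b,b/a\}$ and $K>1$. For all $k\ge1$ and $0\le\ell\le k$, with $\ell'=\min\{\ell,k-\ell\}$,
$$rank_K(\boldsymbol T)\le C_K\,k\cdot\min\Big\{\kappa^{\ell'},\ \binom k\ell(1+1/\kappa)^{-\ell'}\Big\},$$
where $C_K$ depends only on $K$.

*Proof.* Let $\boldsymbol F_S$ be the product indexed by $S$ in (2). Exchanging an element of $S$ with an element of its complement multiplies each entry of $\boldsymbol F_S$ by at least $1/\kappa$.

Any two sets $S$ differ by at most $\ell'$ exchanges, so $\boldsymbol F_S\le\kappa^{\ell'}\boldsymbol T$. Next fix $\ell'$ disjoint exchanges and sum over all subsets of them. This gives $(1+1/\kappa)^{\ell'}\boldsymbol F_S\le\binom k\ell\boldsymbol T$.

Thus $\boldsymbol F_S\le\Gamma\boldsymbol T$, where $\Gamma$ is the minimum in the statement. Formula (2) expresses $\boldsymbol T$ as a combination of the terms $\boldsymbol F_S/\Gamma$ with total weight $\Gamma$, and Lemma 6.1 applies. □

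To reach the exponent $R$ we use window tensors. For each level $|x|=m$ we choose a window whose average over permutations, divided by $\boldsymbol T$, is a Gaussian bump around $m$. We then add the bumps.

**Theorem 6.3** (Upper bound)**.** Let $0<p,q<1$, $p+q\ne1$ and $\ell/k\to\lambda\in(0,1)$. For every fixed $K>1$,
$$\limsup_{k\to\infty}\frac1k\log rank_K(\boldsymbol N(\ell,k,p,q))\le R.$$

*Proof.* Fix $\eta>0$ and let $I=\{t:h(t)\ge R+2\eta\}$. If $I$ is empty, then $rank_+(\boldsymbol T)\le2^k\le e^{(R+2\eta)k}$. Assume therefore that $I$ is a nonempty compact interval in $(0,1)$. Constants below may depend on $\eta$.

*Step 1: choice of the windows.* For $t\in I$ consider the family of Lemma 4.4 at $z=\zeta(t)$. The deficit starts at $h(t)>R+\eta$. By Lemma 4.6 it ends at a value of at most $R$. So there is exactly one window $[u(t),v(t)]$ whose deficit $D_t=D_{u(t),v(t)}$ satisfies
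$$D_t'(\zeta(t))=0,\qquad D_t(\zeta(t))=R+\eta.$$
The map $t\mapsto(u(t),v(t))$ has a compact graph and is therefore continuous. By Lemmas 4.4 and 4.6, we have $0<u(t)<t<v(t)<1$, and $\zeta(t)$ is the strict global minimum of $D_t$. The functions
$$V(t)=\Lambda''(\zeta(t)),\qquad\Delta(t)=D_t''(\zeta(t)),\qquad V_1(t)=V(t)-\Delta(t)$$
are continuous and positive on $I$. For $\Delta$ this is Lemma 4.6, and for $V_1$ it follows from (8). Choose a compact interval $J\subset(0,1)$ that contains all these windows in its interior.

*Step 2: discretization.* For integers $n$ with $n/k\in J$, define $z_n$ by $\Lambda_k'(z_n)=n/k$. Then $z_n-\zeta(n/k)\to0$ uniformly.

For an integer $m$ with $t=m/k\in I$, put $i=\lfloor u(t)k\rfloor$. Let $j\ge i$ be the least integer with $kG'_{\boldsymbol W(i,j)}(z_m)\ge m$. This expression equals $i<m$ at $j=i$ and grows with $j$ in steps of size at most one. By (7) and (9), such a $j$ exists for large $k$, and $j/k-v(t)\to0$ uniformly.

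Put $\boldsymbol W_m=\boldsymbol W(i,j)$ and $d_m=\Lambda_k-G_{\boldsymbol W_m}$. Then
$$|d_m'(z_m)|\le1/k,\qquad d_m-D_{m/k}\to0, \tag{15}$$
where the convergence holds with two derivatives, uniformly in $m$ and locally uniformly in $z$.

*Step 3: the bumps.* Let $\overline{\boldsymbol W}_m$ be the average of $\boldsymbol W_m$ over all permutations of the coordinates. For $|x|=n$ put
$$U_m(n)=e^{kd_m(z_m)}\,(\overline W_m)_x/T_x.$$
For large $k$, this vanishes unless $n/k\in J$. For $n/k\in J$, let $P$ and $P_1$ be the distributions of $|x|$ under the normalized weights $T_xe^{z_n|x|}$ and $(W_m)_xe^{z_n|x|}$. Then
$$U_m(n)=e^{-k[d_m(z_n)-d_m(z_m)]}\ \frac{P_1(n)}{P(n)}. \tag{16}$$
Both $P$ and $P_1$ are distributions of sums of independent Bernoulli variables. Their means are $n$ and $n-kd_m'(z_n)$. Their variances are $k\Lambda_k''(z_n)$ and $k(\Lambda_k''-d_m'')(z_n)$, and both are uniformly of order $k$. By (1), the ratio $P_1(n)/P(n)$ is bounded.

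Taylor's formula and (15) give
$$d_m(z_n)-d_m(z_m)=O(1/k)+(z_n-z_m)^2\int_0^1(1-s)\,d_m''\big(z_m+s(z_n-z_m)\big)\,ds.$$
Up to a uniform $o(1)$, the integral equals the same integral with $D_t,\zeta(t),\zeta(t')$ in place of $d_m,z_m,z_n$, where $t=m/k$ and $t'=n/k$. That integral is a continuous function of $(t,t')\in I\times J$. It is positive, because $\zeta(t)$ is the strict and nondegenerate global minimum of $D_t$. Also $|z_n-z_m|\ge4|n-m|/k$, because $\Lambda_k''\le1/4$. Hence there are constants $C,c>0$ such that, for large $k$ and all $m,n$,
$$U_m(n)\le Ce^{-c(n-m)^2/k}. \tag{17}$$

Now let $m/k\to t\in I$ and $(n-m)/\sqrt k\to\xi$, and evaluate $V,\Delta,V_1$ at $t$. Then $\sqrt k\,(z_n-z_m)\to\xi/V$. By (15),
$$k[d_m(z_n)-d_m(z_m)]\to\frac{\Delta\xi^2}{2V^2},\qquad\sqrt k\,d_m'(z_n)\to\frac{\Delta\xi}V.$$
Substituting into (16) and using (1), we obtain
$$U_m(n)\to\sqrt{\frac V{V_1}}\,\exp\Big(-\frac{\Delta\xi^2}{2V^2}-\frac{\Delta^2\xi^2}{2V^2V_1}\Big)=\sqrt{\frac V{V_1}}\,\exp\Big(-\frac{\Delta\xi^2}{2VV_1}\Big). \tag{18}$$
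The integral of this limit over $\xi\in\mathbb R$ is $V\sqrt{2\pi/\Delta}$.

*Step 4: adding the bumps.* Put $\chi(t)=\min\{1,(h(t)-R-2\eta)_+/\eta\}$. This function is continuous and vanishes outside the interior of $I$. For $m/k\in I$ let
$$c_m=\frac{\chi(m/k)}{V(m/k)}\sqrt{\frac{\Delta(m/k)}{2\pi k}}.$$
We claim that
$$\sum_mc_mU_m(n)-\chi(n/k)\to0\quad\text{uniformly in }0\le n\le k. \tag{19}$$
By compactness it suffices to check this along sequences with $n/k\to t$. If $\chi(t)=0$, it follows from (17) and the continuity of $\chi$. If $\chi(t)>0$, the sum is a Riemann sum in $\xi$ with mesh $k^{-1/2}$. By (17), (18) and dominated convergence it tends to $\chi(t)$.

Let $\boldsymbol E(x)$ be the term that equals $T_x$ at $x$ and is zero elsewhere. Define
$$\boldsymbol Q=\sum_mc_me^{kd_m(z_m)}\,\overline{\boldsymbol W}_m+\sum_x\big(1-\chi(|x|/k)\big)\boldsymbol E(x).$$
By (19), $Q_x/T_x\to1$ uniformly in $x$. By Lemma 4.2, $\boldsymbol Q$ is a nonnegative combination of terms below $\boldsymbol T$. The first sum has total weight at most $e^{(R+\eta+o(1))k}$, by (15). The second involves only points with $h(|x|/k)<R+3\eta$, so its weight is at most $(k+1)e^{(R+3\eta)k}$.

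Lemma 6.1 shows that the upper limit in the theorem is at most $R+3\eta$. Since $\eta$ was arbitrary, the proof is complete. □

Together the two bounds give the main result.

**Theorem 6.4** (The exact exponent)**.** Let $0<p,q<1$, $p+q\neq1$ and $\ell/k\to\lambda\in(0,1)$. If $\liminf K_k>1$ and $\log K_k=o(k)$, then
$$\lim_{k\to\infty}\frac1k\log rank_{K_k}(\boldsymbol N(\ell,k,p,q))=R(\lambda,p,q),$$
and $0<R<h(\lambda)$. Moreover, $rank_+(\boldsymbol N(\ell,k,p,q))\ge e^{(R-o(1))k}$.

*Proof.* Apply Theorem 5.3 with $\delta\to0$ and Theorem 6.3 with a fixed $K\in(1,\liminf K_k)$. The inequalities for $R$ follow from Lemma 4.5 and Proposition 6.2. The last assertion is the case $K=1$ of Theorem 5.3. □

## 7. THE VALUE OF THE EXPONENT

We now replace the supremum in Definition 4.3 by three equations.

**Lemma 7.1.** Let $u<v$. The set $\{z:D''_{u,v}(z)\le0\}$ is an interval, possibly empty. If $D''_{u,v}(z_1)=D'''_{u,v}(z_1)=0$, then $D''_{u,v}(z)>0$ for all $z\ne z_1$.

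*Proof.* Write $D''_{u,v}=\Lambda''\cdot(1-\varrho)$, where
$$\varrho(z)=\frac1{\Lambda''(z)}\int_u^v\sigma'(w(s)+z)\,ds.$$
Both assertions follow if every critical point $z_1$ of $\varrho$ is its strict global maximum.

Consider two measures on $(0,1)$. The first is the image of $\sigma'(w(s)+z_1)\,ds$ on $[u,v]$ under $s\mapsto\sigma(w(s)+z_1)$. The second has atoms at $\sigma(z_1+\log a)$ and $\sigma(z_1+\log b)$, with masses $\varrho(z_1)\lambda\sigma'(z_1+\log a)$ and $\varrho(z_1)(1-\lambda)\sigma'(z_1+\log b)$.

The two measures have the same mass. They have the same mean, because $\varrho'(z_1)=0$ and $\sigma''=\sigma'(1-2\sigma)$. By Lemma 3.2, the first is supported strictly between the atoms of the second. Hence every strictly convex function has a smaller integral against the first.

For $y=e^{z-z_1}\ne1$ and $\beta=\sigma(\theta+z_1)$ we have
$$\frac{\sigma'(\theta+z)}{\sigma'(\theta+z_1)}=\frac y{(1-\beta+y\beta)^2},$$
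which is strictly convex in $\beta$. Integrating it gives $\varrho(z)\Lambda''(z)<\varrho(z_1)\Lambda''(z)$. □

**Theorem 7.2** (Three moment equations)**.** Let $0<p,q<1$, $p+q\ne1$ and $0<\lambda<1$. The system
$$u+\int_u^v\sigma(w(s)+z)^n\,ds=\lambda\,\sigma(z+\log a)^n+(1-\lambda)\,\sigma(z+\log b)^n,\qquad n=1,2,3, \tag{20}$$
has exactly one solution with $0\le u\le v\le1$ and $z\in\mathbb R$. At this solution $R=D_{u,v}(z)$.

*Proof.* By (8), the system is equivalent to $D'_{u,v}(z)=D''_{u,v}(z)=D'''_{u,v}(z)=0$.

Take the peak $(u,v,z_0)$ of Lemma 4.5 and suppose that $D'''_{u,v}(z_0)>0$. Then $D'_{u,v}(z_1)>0$ for some $z_1<z_0$. Increase $u$ slightly. By (9), the new deficit exceeds $R$ at $z_0$ and has a negative derivative there. Its derivative at $z_1$ remains positive. Its maximum on $[z_1,z_0]$ is therefore a peak higher than $R$, which is impossible. The case $D'''_{u,v}(z_0)<0$ is excluded in the same way by decreasing $v$. So this peak solves (20).

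Now let $(u_1,v_1,z_1)$ and $(u_2,v_2,z_2)$ be solutions, with deficits $D_1$ and $D_2$. By Lemma 7.1, $D_i''\ge0$ with equality only at $z_i$. If the windows are equal, then $z_1=z_2$. If one is properly contained in the other, then (8) makes the second derivative for the smaller window positive everywhere, a contradiction.

It remains to exclude $u_1<u_2$, $v_1<v_2$. Put $D=D_{u_1,v_2}$. By (9), $D_1'>D'>D_2'$ everywhere. In particular $D_1'(z_2)>0$, so $z_1<z_2$ by the convexity of $D_1$. The window $[u_1,v_2]$ contains both windows, so $D''\le0$ at $z_1$ and at $z_2$. By Lemma 7.1, $D''\le0$ on $[z_1,z_2]$. We arrive at the contradiction
$$0=D_1'(z_1)>D'(z_1)\ge D'(z_2)>D_2'(z_2)=0.\qquad\square$$

**Corollary 7.3.** Let $\lambda=1/2$, $1/2<p=q<1$ and $\rho=2p-1$. Let $\theta\in(0,1)$ be the unique root of
$$\frac{(1-\rho^2)\,\theta}{\rho\,(1-\theta^2)}+\rho\,(2\operatorname{artanh}\theta-\theta)=1. \tag{21}$$
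Then
$$R=\rho\,(2\operatorname{artanh}\theta-\theta)\log\frac2{1+\rho\theta}+p\log(1+\theta)+(1-p)\log(1-\theta). \tag{22}$$

*Proof.* Here $a=1/b=(1+\rho)/(1-\rho)$. Put $x=2\sigma(w(s))-1$. Formula (5) gives
$$1-2s=g(x):=\frac{(1-\rho^2)\,x}{\rho^2-x^2},\qquad|x|\le\rho^2.$$
The map $(u,v,z)\mapsto(1-v,1-u,-z)$ preserves the solutions of (20). By uniqueness, $z=0$ and the window has the form $|x|\le\rho\theta$ with $0<\theta\le\rho$.

The equation $D''=0$ becomes $\int_0^{\rho\theta}(1-x^2)g'(x)\,dx=1-\rho^2$. Integration by parts turns it into (21), whose left-hand side is strictly increasing in $\theta$. By (10),
$$R=\log2+\int_0^{\rho\theta}g'(x)\log\frac{1+x}2\,dx.$$
Integrate by parts, using
$$\frac{g(x)}{1+x}=\frac1{1+x}+\frac{1-p}{\rho-x}-\frac p{\rho+x}.$$
This gives
$$R=(1-g(\rho\theta))\log\frac2{1+\rho\theta}+p\log(1+\theta)+(1-p)\log(1-\theta).$$
The first summand in (21) is $g(\rho\theta)$, so (22) follows. □

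**Table 1.** Rounded values of (21) and (22). Without noise the base $e^R$ is replaced by $2$.

| $p=q$ | $\theta$ | $R$ | $e^R$ |
|---|---|---|---|
| 0.60 | 0.193 | 0.046 | 1.05 |
| 0.75 | 0.419 | 0.246 | 1.28 |
| 0.90 | 0.584 | 0.513 | 1.67 |
| 0.99 | 0.677 | 0.675 | 1.97 |

**Example 7.4.** The Minesweeper model of [10] uses $p=q=0.9$. For this noise and $\lambda=1/2$, the critical window fixes about 30% of the parents to one and about 30% to zero. The remaining parents have probabilities spread between about $0.27$ and $0.73$.

**Remark 7.5.** As $\rho\to0$, equation (21) gives $\theta=\rho+O(\rho^3)$. Hence $R=(\tfrac12+\log2)\rho^2+O(\rho^4)$.

## 8. APPLICATION TO PROBABILISTIC INFERENCE

Suppose that a network contains the observation $Y=\ell$ with table $\boldsymbol N=\boldsymbol N(\ell,k,p,q)$ on the parents $X=(X_1,\dots,X_k)$. Let $\Pr$ be the distribution of the other variables given all other evidence. The posterior probability of an event $\mathcal E$ is
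$$\frac{\sum_x\Pr(\mathcal E,X=x)\,N_x}{\sum_x\Pr(X=x)\,N_x}.$$
Replace $\boldsymbol N$ by a sum $\boldsymbol B$ of $r\ge1$ terms, that is, by a hidden variable with $r$ states and nonnegative potentials. The *worst-case error* of $\boldsymbol B$ is the supremum of the absolute change of this posterior, over all $\Pr$ and $\mathcal E$ for which both posteriors are defined. Its relation to Definition 2.1 is the bound of Chan and Darwiche [2], whose short proof we include.

**Corollary 8.1.** Let $0<p,q<1$, $p+q\ne1$, and fix $0<\varepsilon<1$. The least number of states with worst-case error at most $\varepsilon$ is $e^{(R+o(1))k}$ if $\ell/k\to\lambda\in(0,1)$. It is $O(k)$ if $\ell$ is fixed.

*Proof.* If $\boldsymbol B$ has a zero entry, then priors supported on two points give errors arbitrarily close to one. Otherwise, let $K$ be the ratio of the largest to the smallest value of $B_x/N_x$. The replacement multiplies all posterior odds by a factor in $[1/K,K]$. It therefore changes a probability by at most $(\sqrt K-1)/(\sqrt K+1)$.

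This bound is attained by a prior supported on two extremal points, chosen so that the true posterior odds are $K^{-1/2}$. Thus the least number of states is $rank_K(\boldsymbol N)$ with $K=((1+\varepsilon)/(1-\varepsilon))^2$. Now apply Theorem 6.4 and Proposition 6.2. □

**Remark 8.2.** The corollary concerns one hidden variable with nonnegative potentials and the worst case over priors. It does not say that inference with these tables is hard. A chain of partial sums represents them exactly in polynomial size. So does a signed decomposition with $k+1$ symmetric terms, obtained by solving a Vandermonde system.

## 9. CONCLUSIONS

For fixed noise $0<p,q<1$ with $p+q\neq1$, and for $\ell$ proportional to $k$, we determined the exponential growth rate of the number of nonnegative terms needed to approximate a noisy ℓ-out-of-k table within a constant factor. The rate is the height of the highest peak of the deficit function, and it is found by matching three moments. In this regime the cancellation used in [10, 11, 12] is essential: without it, a single auxiliary variable needs exponentially many states to give any fixed worst-case guarantee on posteriors.

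We have not determined the growth rate of the exact nonnegative rank. Theorem 6.4 and formula (2) place it between $R$ and $h(\lambda)$. One-sided noise, where $p=1$ or $q=1$, also remains to be treated.

## REFERENCES

[1] T. Austin: Multi-variate correlation and mixtures of product measures. Kybernetika *56* (2020), 459–499.

[2] H. Chan and A. Darwiche: A distance measure for bounding probabilistic belief change. Internat. J. Approx. Reason. *38* (2005), 149–174.

[3] J. Edmonds: Submodular functions, matroids, and certain polyhedra. In: Combinatorial Structures and Their Applications, Gordon and Breach, New York 1970, pp. 69–87.

[4] H. Fawzi and P. A. Parrilo: Self-scaled bounds for atomic cone ranks: applications to nonnegative rank and cp-rank. Math. Program. *158* (2016), 417–465.

[5] A. Gotovos, H. Hassani, A. Krause, and S. Jegelka: Discrete sampling using semigradient-based product mixtures. In: Proc. Uncertainty in Artificial Intelligence (UAI) 2018. arXiv:1807.01808.

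[6] G. Montúfar: Mixture decompositions of exponential families using a decomposition of their sample spaces. Kybernetika *49* (2013), 23–39.

[7] G. Montúfar and J. Morton: When does a mixture of products contain a product of mixtures? SIAM J. Discrete Math. *29* (2015), 321–347.

[8] J. Pitman: Probabilistic bounds on the coefficients of polynomials with only real zeros. J. Combin. Theory Ser. A *77* (1997), 279–303.

[9] P. Savický and J. Vomlel: Exploiting tensor rank-one decomposition in probabilistic inference. Kybernetika *43* (2007), 747–764.

[10] J. Vomlel: Rank of tensors of ℓ-out-of-k functions: an application in probabilistic inference. Kybernetika *47* (2011), 317–336.

[11] J. Vomlel and P. Tichavský: Probabilistic inference with noisy-threshold models based on a CP tensor decomposition. Internat. J. Approx. Reason. *55* (2014), 1072–1092.

[12] J. Vomlel and P. Tichavský: An approximate tensor-based inference method applied to the game of Minesweeper. In: Probabilistic Graphical Models (PGM 2014), Lecture Notes in Comput. Sci. *8754*, Springer 2014.

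[13] A. D. Wyner: The common information of two dependent random variables. IEEE Trans. Inform. Theory *21* (1975), 163–179.

[14] L. Yu and V. Y. F. Tan: On exact and ∞-Rényi common informations. IEEE Trans. Inform. Theory *66* (2020), 3366–3406.
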